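# TRACE LAW: The Hessian Trace Is the Communication Cost of Non-convex Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient compression by common random projection, as in SEPARATE and CORE, has a cost governed by the trace of a matrix $\mathbf A$ that dominates the Hessian. When the spectrum is top-heavy, one might hope to do much better by learning the dominant subspace, feeding back errors, or computing more between messages. We prove that this is impossible. Let $\lambda_1\ge\dots\ge\lambda_d$ be any spectrum and $\Delta$ the initial gap, with $\lambda_1\Delta\ge8\epsilon^2$. The number of bits that two workers must exchange to find an $\epsilon$-stationary point lies between

$$c\sum_{i\ge r}\lambda_i\,\Delta/\epsilon^2\qquad\text{and}\qquad C\sum_{i\ge1}\lambda_i\,\Delta/\epsilon^2,$$

where $c,C,r$ are absolute constants. The lower bound holds for all interactive randomized protocols with unlimited local computation. It has no logarithmic loss and does not require the dimension to grow with $1/\epsilon$. The upper bound is attained by a variant of SEPARATE that all-reduces small integers. Hence the complexity is $\Theta(\mathrm{tr}(\mathbf A)\Delta/\epsilon^2)$ unless a constant number of eigenvalues carry nearly all of the trace. Knowing the eigenvectors removes only the contribution of eigenvalues of order $\epsilon^2/\Delta$ or less.

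## 1 Introduction

Data-parallel training of large models spends much of its time exchanging gradients. Quantization [4], low-rank approximation [3] and error feedback [5] all reduce this traffic. Their analyses usually describe the loss by a single smoothness constant, so the total cost they guarantee grows with the number of parameters.

Zhao, Xie, Fang and Lin [1] argue that a compressor should use more of the geometry. Hessians of neural networks are top-heavy: their trace is far smaller than the dimension times the top eigenvalue. Their method SEPARATE, which builds on CORE [2], sends inner products of the gradient with shared Gaussian vectors. Its error in the Hessian norm is controlled by the trace.

SEPARATE never learns where the curvature is. A fixed top-heavy matrix has few important directions, and a long run leaves plenty of time to find them. The trace could therefore be an artifact of an oblivious method. This leads to the question:

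**For a given Hessian spectrum, how many bits does non-convex training need, if any algorithm at all may be used?**

**Contribution.** We answer this question up to constant factors and a constant number of leading eigenvalues.

- Every protocol needs $\Omega(\sum_{i\ge r}\lambda_i\Delta/\epsilon^2)$ bits, with $r=529$ (Theorem 5.3). This holds for each spectrum separately. It covers error feedback, local steps, learned subspaces and second-order methods.
- Telling the workers $\mathbf A$ in advance does not reduce the cost of eigenvalues well above $\epsilon^2/\Delta$ (Theorem 5.5).
- A modular version of SEPARATE attains $O(\mathrm{tr}(\mathbf A)\Delta/\epsilon^2)$ bits in $O(\lambda_1\Delta/\epsilon^2)$ rounds, with no bound on data heterogeneity (Theorem 5.1).

The main work is a two-worker problem in constant dimension, with constant smoothness and gap $O(T)$, that needs $\Omega(T)$ bits. Its hardness adds up across independent copies. Placing one copy on each group of $r$ eigenvalues produces the trace.

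## 2 Related Work

**Curvature-aware Compression.** Smoothness matrices are used for compression in [6]. Trace-dependent guarantees for shared Gaussian projections appear in [1, 2]. These are upper bounds, counted in real numbers.

**Communication Lower Bounds.** The bounds for unrestricted protocols in [7, 8, 9, 10] concern convex and linear-algebraic problems. In fixed dimension they grow only logarithmically in $1/\epsilon$. Bounds that reflect the number of iterations, such as [11, 12, 13], restrict the updates or the form of the messages. To our knowledge, no earlier bound for unrestricted protocols matches the trace for a prescribed top-heavy spectrum.

**Oracle Complexity.** Carmon et al. [14] proved that $\Omega(\epsilon^{-2})$ gradient queries are needed in high dimension. After work on low dimensions [15, 16], this rate was recently established in fixed dimension [17, 18]. Zeroth-order bounds under a curvature trace appear in [19]. We claim no novelty for fixed-dimensional query hardness. It does not by itself give a communication bound, because each worker knows its entire function.

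**Techniques We Borrow.** Lemma C.1 is a critical block sensitivity argument [21, 22], related to Aaronson's adversary method for local search [23]. Its information inequality is due to Bar-Yossef et al. [20]. Extra coordinates that report the players' local data were used for local search in [24]. Modular messages [25] and subtractive dithering [26] are standard.

## 3 Top-heavy Hessians and the Cost of Communication

Worker $n\in\{1,\dots,N\}$ holds a $C^2$ function $f_n:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_nf_n$. Let $\mathbf A\succeq0$ have spectrum $\boldsymbol\lambda=(\lambda_1\ge\dots\ge\lambda_d)$. We write

$$\theta_i=\lambda_i\Delta/\epsilon^2$$

and assume $\theta_1\ge8$ throughout. A point $\mathbf x$ is $\epsilon$-stationary if $\|\nabla f(\mathbf x)\|\le\epsilon$.

**Assumption 3.1** (Global domination). $f(\mathbf 0)-\inf f\le\Delta$, and $\nabla^2f\preceq\mathbf A$ everywhere.

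**Assumption 3.2** (Local domination). $-\mathbf A\preceq\nabla^2f_n\preceq\mathbf A$ everywhere, for every $n$.

The domination in Assumption 3.1 is the one used in [1]. Our algorithm needs only Assumption 3.1, while our hard instances satisfy both.

**Definition 3.3** (Communication complexity). Let $N=2$. The workers have shared randomness and unlimited computation, and may interact arbitrarily. Worker 2 must output an $\epsilon$-stationary point with probability at least $2/3$.

- $\mathrm{Comm}(\mathbf A)$ is the least worst-case number of bits of a protocol that succeeds on all pairs satisfying both assumptions. The protocol may depend on $\mathbf A$.
- $\mathrm{Comm}(\boldsymbol\lambda)$ is the same quantity when one protocol must work for every $\mathbf A$ with spectrum $\boldsymbol\lambda$.

## 4 Modular SEPARATE: Projection with Small Integers

Rounding the projections of SEPARATE directly would require a bound on the local gradients. We instead treat each projection as an angle, at a random frequency. Angles add under all-reduce, and large local components cancel modulo $2\pi$.

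---

**Algorithm 1** Modular SEPARATE

**Require:** $\mathbf x^0=\mathbf 0$, $m=\lceil\mathrm{tr}(\mathbf A)/\lambda_1\rceil$, $Q=\lceil2\sqrt N\rceil$, $\eta=\epsilon/(40\lambda_1)$, $K=\lceil1600\,\theta_1\rceil$.

**for** $k=0,\dots,K-1$ **do**

STEP 1. For $i\le m$ and $n\le N$, draw shared independent $\boldsymbol\xi_i\sim N(0,\mathbf I_d)$, $\omega_i\sim\mathrm{Unif}[0,1/\epsilon]$ and $U_{i,n}\sim\mathrm{Unif}[0,1)$.

STEP 2. Worker $n$ takes an estimate $\mathbf g_n$ of $\nabla f_n(\mathbf x^k)$, independent of these draws, and computes $c_{i,n}=\big\lfloor\frac{Q\omega_i}{2\pi N}\langle\mathbf g_n,\boldsymbol\xi_i\rangle+U_{i,n}\big\rfloor\bmod Q$.

STEP 3. All-reduce $c_i=\sum_nc_{i,n}\bmod Q$.

STEP 4. Set $b_i=\sin\big(\frac{2\pi}Q\big(c_i-\sum_n(U_{i,n}-\frac12)\big)\big)$, $\tilde{\mathbf g}=\frac1m\sum_ib_i\boldsymbol\xi_i$ and $\mathbf x^{k+1}=\mathbf x^k-\eta\tilde{\mathbf g}$.

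**Output** $\mathbf x^k$ for a shared uniform $k\in\{0,\dots,K-1\}$.

---

Fix the local estimates and let $\mathbf g=\frac1N\sum_n\mathbf g_n$. Define

$$G(s)=\epsilon\big(1-e^{-s^2/2\epsilon^2}\big),\qquad\Psi(\mathbf g)=G(\|\mathbf g\|)\,\mathbf g/\|\mathbf g\|^2,\qquad\Psi(\mathbf 0)=\mathbf 0.$$

The next two lemmas are proved in Appendix B.

**Lemma 4.1.** *We have $\mathbb E\tilde{\mathbf g}=\gamma\Psi(\mathbf g)$, where $\gamma\in[\frac12,1]$ depends only on $N$. Moreover $\|\Psi(\mathbf g)\|\le1$.*

**Lemma 4.2.** *We have $\mathbb E\,\tilde{\mathbf g}^\top\mathbf A\tilde{\mathbf g}\le\mathrm{tr}(\mathbf A)/m+\lambda_1\le2\lambda_1$.*

**Remark 4.3.** The estimator is biased in length but not in direction. Its correlation with $\mathbf g$ is of order $\epsilon$ whenever $\|\mathbf g\|\ge\epsilon$, which is all that descent needs.

## 5 Communication Guarantee

The proofs for this section are in Appendix C. We set $r=529$, and $c,C$ denote positive absolute constants.

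**Theorem 5.1** (Upper bound). *Suppose Assumption 3.1 holds and $\mathbb E\|\mathbf g-\nabla f(\mathbf x^k)\|\le\epsilon/100$ in every round. Then Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $0.69$. It uses $O(\lambda_1\Delta/\epsilon^2)$ rounds and all-reduces $O(\mathrm{tr}(\mathbf A)\Delta/\epsilon^2)$ integers modulo $\lceil2\sqrt N\rceil$.*

**Remark 5.2.** With independent unbiased samples of variance $\sigma^2$, a local batch of size $\lceil10^4\sigma^2/(N\epsilon^2)\rceil$ suffices. Neither the rounds nor the samples depend on $d$. For comparison, Theorem 5.5 of [1] states a bound of order $d^{1/2}\epsilon^{-4}$ iterations.

**Theorem 5.3** (Trace law). *For every dimension and every spectrum,*

$$c\sum_{i\ge r}\theta_i\;\le\;\mathrm{Comm}(\boldsymbol\lambda)\;\le\;C\sum_{i\ge1}\theta_i .\tag{1}$$

**Remark 5.4.** Both sides of (1) are $\Theta(\mathrm{tr}(\mathbf A)\Delta/\epsilon^2)$ in each of the following cases.

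- The effective rank $\mathrm{tr}(\mathbf A)/\lambda_1$ is at least $2r$.
- $d\ge r$ and $\lambda_1/\lambda_r=O(1)$. This includes power-law and geometric spectra, with constants depending on the decay rate.
- $\mathbf A=L\mathbf I_d$ with $d\ge r$, where the bound reads $\Theta(dL\Delta/\epsilon^2)$.

In these cases, a method that finishes in $O(\lambda_1\Delta/\epsilon^2)$ rounds must send $\Omega(\mathrm{tr}(\mathbf A)/\lambda_1)$ bits per round on average.

**Theorem 5.5** (Known eigenvectors). *For every $\mathbf A$,*

$$c\sum_{i\ge r:\ \theta_i\ge C}\theta_i\;\le\;\mathrm{Comm}(\mathbf A)\;\le\;C\sum_{i:\ \theta_i\ge c}\theta_i .\tag{2}$$

**Remark 5.6.** Fix a spectrum covered by Remark 5.4 and let $\epsilon\to0$. Then (1) and (2) have the same order. Even exact and free knowledge of the eigenvectors improves on random projection by at most a constant factor.

## 6 The Hard Instance

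The workers' inputs are indexed by a finite set of *cells*. Each cell $c$ has a modulus $q_c$. A *symbol* for $c$ is an element of $\{0,1,2\}\times\{0,\dots,q_c-1\}^{60}$, consisting of a colour and a payload. Worker 1 holds symbols $\alpha=(\alpha_c)$ and worker 2 holds $\beta=(\beta_c)$.

The *label* of $c$ is $\varnothing$ if the two colours differ. Otherwise it is the difference of the payloads modulo $q_c$. For $z\in\{0,1\}^T$, let $z^\tau$ be $z$ with bit $\tau$ flipped.

**Proposition 6.1.** *There are absolute constants $L_0,n_0$ such that, for every real $X\ge1$, there exist:*

- *an integer $T\in[X/2,X]$, a set of cells, and labellings $Z(z)$ for $z\in\{0,1\}^T$;*
- *$C^2$ functions $F_1^\alpha,F_2^\beta$ on $\mathbb R^r$ whose Hessians have norm at most $L_0$;*
- *maps $p:\{0,1\}^T\to\mathcal P$ and $\mathrm{dec}:\mathbb R^r\to\mathcal P$, where $|\mathcal P|\le(n_0T)^2$.*

*They have the following properties.*

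*(i) Suppose $(\alpha,\beta)$ has labelling $Z(z)$, and let $F=\frac12(F_1^\alpha+F_2^\beta)$. Then $F(\mathbf 0)-\inf F\le n_0T$. If $\|\nabla F(\mathbf x)\|\le1/100$, then $\mathrm{dec}(\mathbf x)=p(z)$.*

*(ii) $p(z^\tau)\ne p(z)$ for all $z,\tau$.*

*(iii) $Z(z)$ and $Z(z^\tau)$ agree wherever both are nonempty. For each $z$, the sets*
$$B_\tau(z)=\{c:Z(z)_c=\varnothing,\ Z(z^\tau)_c\ne\varnothing\},\qquad\tau=1,\dots,T,$$
*are pairwise disjoint.*

The proof is in Appendix D. One coordinate of the instance is a clock. The function decreases with the clock inside a small hidden well, and increases with it on the plateaus outside. The well moves according to the bits of $z$.

A deep well must be wide, and a wide well would be easy to follow. We therefore store most of the depth in stationary outer walls, while a shallow inner well moves to a new secret position. The depth is then handed to the inner well. This is repeated recursively.

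Positions are Hamming-code syndromes, so different bit flips send the well to different cells. This gives (iii), which lets us embed set disjointness on $T$ coordinates with no logarithmic loss.

## 7 Conclusion

Apart from a constant number of leading eigenvalues, an eigenvalue $\lambda$ of the dominating matrix costs $\Theta(\lambda\Delta/\epsilon^2)$ bits, and these costs add. Common random projection attains this total while knowing only the trace and the top eigenvalue. Further worst-case savings must come from properties of the loss other than its dominating spectrum.

## A Discussion

**More Workers.** For even $N$, give $f_1$ to one half of the workers and $f_2$ to the half containing the output worker. The lower bounds then apply to the traffic across any bisection of the network. On a ring, in the cases of Remark 5.4, Algorithm 1 therefore has optimal maximum traffic per link up to a factor $O(\log N)$.

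**Scope.** The results are worst-case statements for a given spectrum, and the constants are not practical. We do not determine the cost of the first $r-1$ eigenvalues. Some exception is to be expected, since in dimension two $O(1/\epsilon)$ queries suffice [16]. Convexity or higher-order smoothness may lower the complexity.

## B Properties of the Modular Compressor

*Proof of Lemma 4.1.* For real $a$ and $U\sim\mathrm{Unif}[0,1)$, the error $\lfloor a+U\rfloor-(U-\frac12)-a$ is uniform on $(-\frac12,\frac12]$. Reduction modulo $Q$ does not change the sine. Hence

$$b_i=\sin\Big(\omega_i\langle\mathbf g,\boldsymbol\xi_i\rangle+\sum_ne_n\Big),$$

where the $e_n$ are independent and uniform on $(-\pi/Q,\pi/Q]$, given $\omega_i,\boldsymbol\xi_i$. Averaging over them multiplies the sine by

$$\gamma=\Big(\frac{\sin(\pi/Q)}{\pi/Q}\Big)^N\ge1-\frac{N\pi^2}{6Q^2}\ge\frac12 .$$

Gaussian integration by parts gives

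$$\mathbb E[\boldsymbol\xi\sin(\omega\langle\mathbf g,\boldsymbol\xi\rangle)]=\omega\,\mathbf g\,e^{-\omega^2\|\mathbf g\|^2/2}.$$

This vector has norm at most 1, and its average over $\omega\in[0,1/\epsilon]$ is $\Psi(\mathbf g)$. ∎

*Proof of Lemma 4.2.* The vectors $b_i\boldsymbol\xi_i$ are i.i.d. and $|b_i|\le1$. The variance contributes at most $\mathbb E[\boldsymbol\xi^\top\mathbf A\boldsymbol\xi]/m=\mathrm{tr}(\mathbf A)/m$. The mean contributes at most $\lambda_1$, by Lemma 4.1. ∎

## C Deferred Proofs for Section 5

### C.1 Useful Lemmas

**Lemma C.1.** *Let the labellings $Z(z)$, $z\in\{0,1\}^T$, satisfy property (iii). Consider a $B$-bit protocol whose output is determined by its transcript and shared coins. Let $P_z$ be the law of the output when $(\alpha,\beta)$ is uniform among inputs with labelling $Z(z)$. Then, for uniform $z$,*

$$\sum_{\tau=1}^T\mathbb E_z\,\mathrm{TV}(P_z,P_{z^\tau})^2\le32B .$$

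*Proof.* Let $P_{z,\tau}$ be the output law for the union of the labellings $Z(z)$ and $Z(z^\tau)$. This union is well defined by (iii), and $P_{z,\tau}=P_{z^\tau,\tau}$. The protocol need not be correct on it.

*Embedding disjointness.* Fix $z$. Give the workers $X,Y\in\{0,1\}^T$, from which they build symbols as follows. Let $c\in B_\tau(z)$ have label $\ell$ in $Z(z^\tau)$.

- Worker 1 takes $(0,\mathbf 0)$ if $X_\tau=0$, and $(2,\ell)$ otherwise.
- Worker 2 takes $(1,\mathbf 0)$ if $Y_\tau=0$, and $(2,\mathbf 0)$ otherwise.

On all other cells they use fixed symbols with label $Z(z)_c$.

Next, independently for each cell, they draw a shared uniform permutation $\pi$ of the colours and shared uniform offsets $o_0,o_1,o_2\in\mathbb Z_{q_c}^{60}$. Both apply $(i,x)\mapsto(\pi(i),x+o_i)$. This preserves the label and makes the pair of symbols uniform among pairs with that label.

They then run the protocol. Its output has law $P_z$ if $X,Y$ are disjoint, and law $P_{z,\tau}$ if they intersect exactly at $\tau$.

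*The information bound.* Let $\mathsf h^2(P,P')=1-\sum\sqrt{PP'}$. Then $\mathsf h$ is a metric and $\mathrm{TV}^2\le2\mathsf h^2$. We use two facts from [20].

- A uniform bit has mutual information at least $\mathsf h^2(P,P')$ with a sample drawn from $P$ or $P'$ according to that bit.
- The transcript laws of a private-coin protocol on one-bit inputs satisfy $\mathsf h(\Pi_{00},\Pi_{11})=\mathsf h(\Pi_{10},\Pi_{01})$.

Independently for each $\tau$, let $W_\tau$ select one worker uniformly. That worker gets a uniform bit in position $\tau$, and the other gets 0. Let $\mathcal R$ denote all coins and $\Pi$ the transcript. The coordinates are independent given $W$, so

$$B\ge I(\Pi;X,Y\mid W,\mathcal R)\ge\sum_\tau I(\Pi;X_\tau,Y_\tau\mid W,\mathcal R).$$

Given $\mathcal R$ and $W_{-\tau}$, the other coordinates act as private coins. Term $\tau$ is therefore at least

$$\tfrac12\mathbb E\big[\mathsf h^2(\Pi_{00},\Pi_{10})+\mathsf h^2(\Pi_{00},\Pi_{01})\big]\ge\tfrac14\mathbb E\,\mathsf h^2(\Pi_{00},\Pi_{11})\ge\tfrac14\mathsf h^2(P_z,P_{z,\tau}).$$

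The last step is data processing. Hence $\sum_\tau\mathrm{TV}(P_z,P_{z,\tau})^2\le8B$ for every $z$. Finally,

$$\mathrm{TV}(P_z,P_{z^\tau})^2\le2\,\mathrm{TV}(P_z,P_{z,\tau})^2+2\,\mathrm{TV}(P_{z^\tau},P_{z^\tau,\tau})^2 .$$

Sum over $\tau$ and average over $z$. ∎

**Lemma C.2.** $\mathrm{Comm}(\boldsymbol\lambda)\ge\frac12\sum_{i\ge2}\log_2(1+\theta_i/128)$.

*Proof.* Give $\mathbf A$ a Haar-random eigenbasis with top eigenvector $\mathbf u$. Put $\mathbf M=(\mathbf A-\lambda_1\mathbf u\mathbf u^\top)/(2\Delta)$ and $\nu=4\epsilon/\Delta$. Define

$$h(\mathbf x)=\sqrt{1+\mathbf x^\top\mathbf M\mathbf x}-\nu\langle\mathbf u,\mathbf x\rangle,\qquad f_1=\Delta\log(1+e^h),\qquad f_2=0 .$$

We have $0\preceq\nabla^2h\preceq\mathbf M$ and $\nabla h\nabla h^\top\preceq2\mathbf M+2\nu^2\mathbf u\mathbf u^\top$. Since $\theta_1\ge8$,

$$0\preceq\nabla^2f_1\preceq\Delta\big(\tfrac32\mathbf M+\tfrac12\nu^2\mathbf u\mathbf u^\top\big)\preceq\mathbf A .$$

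The gap of $f=f_1/2$ is $\frac\Delta2\log(1+e)\le\Delta$.

Because $|\langle\nabla f,\mathbf u\rangle|=2\epsilon/(1+e^{-h})$, every $\epsilon$-stationary point has $h\le0$. This forces $\langle\mathbf u,\mathbf x\rangle>0$ and $\nu^2\langle\mathbf u,\mathbf x\rangle^2>\mathbf x^\top\mathbf M\mathbf x$.

The eigen-coordinates of a fixed $\mathbf x\ne\mathbf 0$ are distributed as a positive multiple of a standard Gaussian vector $\boldsymbol\zeta$. By sign symmetry and Markov's inequality, $\mathbf x$ is $\epsilon$-stationary with probability at most

$$\tfrac12\,\mathbb E\exp\Big(\tfrac18\Big(\zeta_1^2-\sum_{i\ge2}\tfrac{\theta_i}{32}\zeta_i^2\Big)\Big)=\tfrac1{\sqrt3}\prod_{i\ge2}(1+\theta_i/128)^{-1/2}.$$

With the coins fixed, worker 2 has at most $2^B$ possible outputs in a $B$-bit protocol. A union bound and $1/\sqrt3<2/3$ finish the proof. ∎

### C.2 Proof of Theorem 5.1

The function $G$ is 1-Lipschitz and $\|\Psi\|\le1$. Therefore

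$$\langle\nabla f,\Psi(\mathbf g)\rangle\ge G(\|\mathbf g\|)-\|\mathbf g-\nabla f\|\ge G(\|\nabla f\|)-2\|\mathbf g-\nabla f\| .$$

Assumption 3.1 and Lemmas 4.1 and 4.2 give

$$\mathbb Ef(\mathbf x^{k+1})\le\mathbb Ef(\mathbf x^k)-\eta\gamma\big(\mathbb E\,G(\|\nabla f(\mathbf x^k)\|)-\epsilon/50\big)+\eta^2\lambda_1 .\tag{3}$$

Summing over $k$, the output $\hat{\mathbf x}$ satisfies

$$\frac{\mathbb E\,G(\|\nabla f(\hat{\mathbf x})\|)}\epsilon\le\frac{2\Delta}{\eta\epsilon K}+\frac{2\eta\lambda_1}\epsilon+\frac1{50}\le0.12 .$$

The failure probability is thus at most $0.12/(1-e^{-1/2})<0.31$. The number of integers is $Km=O(\sum_i\theta_i)$. ∎

### C.3 Proof of Theorem 5.5

*Upper bound.* Run Algorithm 1 with exact gradients and accuracy $\epsilon/\sqrt2$ on the span of the eigenvectors with $\theta_i\ge1/600$. By (3), $\mathbb Ef(\hat{\mathbf x})-\inf f\le3\Delta$. So $f(\hat{\mathbf x})-\inf f\le150\Delta$ with probability at least $0.98$.

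On the orthogonal complement the curvature is at most $\mu=\epsilon^2/(600\Delta)$. A gradient step within that complement shows that the squared gradient norm there is at most $2\mu\cdot150\Delta=\epsilon^2/2$. The total failure probability is at most $0.33$.

*Lower bound.* Work in the eigenbasis, and split the coordinates into consecutive groups of $r$. All eigenvalues in group $j$ are at least $\lambda_{rj}$.

Let $c_0=10^{-6}/(L_0n_0)$. Choose a constant $T_0\ge1$ such that $\lceil2\log_2(n_0T')\rceil\le T'/1000$ for all $T'\ge T_0$. Use only the groups with $c_0\theta_{rj}\ge2T_0$. If there are none, there is nothing to prove.

For each used group, apply Proposition 6.1 with $X=c_0\theta_{rj}$, obtaining $T_j$ and $F_{1,j},F_{2,j}$. Put $T=\sum_jT_j$. Since $\theta_i\le\theta_{rj}$ for $rj\le i<r(j+1)$,

$$T\ge\frac{c_0}{2r}\sum_{i\ge r:\ \theta_i\ge2T_0/c_0}\theta_i .\tag{4}$$

Set $\epsilon_j^2=100\epsilon^2T_j/T$ and $s_j=100L_0\epsilon_j/\lambda_{rj}$. Define

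$$f_n(\mathbf x)=\sum_j\frac{\lambda_{rj}s_j^2}{L_0}F_{n,j}(\mathbf x_j/s_j),\qquad n=1,2,$$

where $\mathbf x_j$ collects the coordinates of group $j$. Assumption 3.2 holds group by group. When the labelling of each group is of the form $Z(z_j)$, the gap is at most

$$\sum_j10^4L_0n_0\,\epsilon_j^2\,T_j/\lambda_{rj}\le\Delta .$$

Concatenate the strings $z_j$ into $z\in\{0,1\}^T$. The combined labellings satisfy (iii).

Take a correct $B$-bit protocol with output $\hat{\mathbf x}$. Let worker 2 also announce $\mathrm{dec}(\hat{\mathbf x}_j/s_j)$ for every $j$, and regard this list as the output. This adds at most $T/1000$ bits.

If $\hat{\mathbf x}$ is $\epsilon$-stationary, the groups with $\|\nabla_jf(\hat{\mathbf x})\|>\epsilon_j$ have $\sum T_j\le T/100$. By (i), all other groups are decoded correctly. So for uniform $\tau\in\{1,\dots,T\}$, the group containing $\tau$ is decoded correctly with probability at least $\frac23\cdot0.99=0.66$.

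By (ii), the correct answers for that group differ under $z$ and $z^\tau$. Hence

$$\mathbb E_{z,\tau}\mathrm{TV}(P_z,P_{z^\tau})\ge2(0.66)-1=0.32 .$$

Lemma C.1 and Jensen's inequality give $32(B+T/1000)\ge0.32^2\,T$. Thus $B\ge T/500$, and (4) completes the proof. ∎

### C.4 Proof of Theorem 5.3

The upper bound is Theorem 5.1 with $N=2$. For the lower bound, $\mathrm{Comm}(\boldsymbol\lambda)\ge\mathrm{Comm}(\mathbf A)$, so Theorem 5.5 accounts for the indices $i\ge r$ with $\theta_i\ge C$. For the remaining indices, $\log_2(1+\theta_i/128)\ge c\theta_i$, so Lemma C.2 accounts for them. Average the two bounds. ∎

## D Construction of the Hard Instance

This appendix proves Proposition 6.1. We build a landscape $V_z$ on $\mathbb R^{41}$, express it through cells, and split it between the workers.

### D.1 Scales and Addresses

Let $b_0$ be a large integer, $b_{k+1}=\lceil1.1b_k\rceil$ and $n_k=2^{b_k}$. Then $n_k^{1.1}\le n_{k+1}\le n_k^{1.11}$. In this appendix, $C$ does not depend on $b_0$. Put

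$$q_k=\lceil n_k^{1/20}\rceil,\quad a_k=n_k^{2/3},\quad R_k=n_k^{3/4},\quad D_k=n_k^{0.95},\quad H_k=n_k^{1.2}.$$

Write $X_k\ll Y_k$ when $X_k\le Cn_k^{-0.01}Y_k$. Comparing exponents gives

$$\begin{gathered}q_kR_k\ll R_{k+1},\qquad R_{k+2}\ll D_k\ll n_k,\qquad n_{k+1}/D_k\ll D_k/R_k,\\ q_ka_k\ll\min(a_{k+1},R_k),\qquad n_{k+1}\ll H_k\ll a_k^2 .\end{gathered}\tag{5}$$

As $b_0\to\infty$, $\sum_kn_k^{-0.01}\to0$. We fix $b_0$ so large that these ratios, and their sums over $k$, are below every constant needed.

A *level-$k$ segment* consists of $n_k/n_0$ consecutive bit positions. For $k\ge1$ it splits into $M_k=n_k/n_{k-1}$ segments of level $k-1$. Choose $J\ge1$ and $1\le M\le M_J$ such that

$$T=Mn_{J-1}/n_0\in[X/2,X].$$

This is possible because numbers of this form start at 1 and successive ones have ratio at most 2. The bits of $z$ fill the first $M$ subsegments of a level-$J$ segment.

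Number the positions of a level-$k$ segment $1,2,\dots$. For an initial part $I$ of it, let $\mathrm{syn}_k(I)\in\{0,\dots,n_k-1\}$ be the bitwise XOR of the numbers of the positions in $I$ where $z$ equals 1. Flipping one bit of $I$ changes this value, and different flips give different values.

Identify $\{0,\dots,n_k-1\}$ with a subset of $\mathbb Z^{20}$ by base-$q_k$ expansion. A *level-$k$ address* is a vector

$$\sum_{i=k}^J10R_i\,g_i\in\mathbb R^{20},\qquad g_i\in\{0,\dots,n_i-1\}.$$

We call the $g_i$ its digits. The only level-$(J+1)$ address is 0. By (5):

- the digits below level $k$ contribute at most $R_k/100$ in norm;
- level-$k$ addresses with different digits are at least $9R_k$ apart.

### D.2 The Landscape

Let $S(x)=6x^5-15x^4+10x^3$ on $[0,1]$, extended by 0 on the left and 1 on the right. Put $\varphi(s)=S(2s-1)$. By the convexity of $S$ on $[0,\frac12]$ and its symmetry,

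$$\min(\varphi,1-\varphi)\le\varphi'/4 .\tag{6}$$

Write $y=(u,v)\in\mathbb R^{20}\times\mathbb R^{20}$. A *wall* with centre $o$, radius $\rho$ and height $h$ is the function $h\,\varphi(\|y-o\|/\rho)$. Its *ball* is $\{\|y-o\|\le\rho\}$. Its *floor* is $\{\|y-o\|\le\rho/2\}$, where it vanishes.

At each time $t$ there is one *active* wall and a stack of motionless *frozen* walls. Time is divided into phases, and a phase of level $k$ lasts $D_k$. Each change listed below happens in the middle third of its phase, by linear interpolation with time profile $S$. In addition, the active wall gains height at rate 2 throughout.

The procedure $\mathrm{Run}(k,I,p)$ takes a level-$k$ segment $I$ and a level-$(k+1)$ address $p$. It starts with the active wall at $(p,p)$ with radius $R_{k+1}$. It ends with the active wall at $(p',p')$ with radius $R_k$, where $p'=p+10R_k\,\mathrm{syn}_k(I)$.

For $k=0$, it makes this change in one phase of level 0, called **Read**.

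For $k\ge1$, let $I_1,\dots,I_{M_k}$ be the subsegments. Put $p_i=p+10R_k\,\mathrm{syn}_k(I_1\cup\dots\cup I_i)$, so that $p_0=p$. The steps are:

1. **Freeze** (level $k$). Create a frozen wall with the centre and radius of the active wall. Transfer height $h_0-R_{k+1}$ to it from the active wall, where $h_0$ is the active height at the start of the phase.
2. **Shrink** (level $k-1$). Reduce the active radius to $R_k$.
3. For $i=1,\dots,M_k$:
   - Call $\mathrm{Run}(k-1,I_i,p_{i-1})$, which ends at some $(\tilde p,\tilde p)$.
   - **Slide-$v$** (level $k-1$). Move the centre to $(\tilde p,p_i)$.
   - **Slide-$u$** (level $k-1$). Move the centre to $(p_i,p_i)$ and increase the radius to $R_k$.
4. **Thaw** (level $k$). Transfer all the height of the wall created in step 1 to the active wall, and discard the former.

The whole schedule is the level-$J$ call with $p=0$, with steps 1 and 4 omitted and only $M$ iterations of step 3. It occupies an interval $[0,t_e]$. Let $p(z)$ be its final address, and put $D=D_{J-1}$.

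Outside $[0,t_e]$ the active wall does not move. Its height is $R_{J+1}$ for $t\le-D$. Its growth rate rises from 0 to 2 on $[-D,0]$ and falls back to 0 on $[t_e+D,t_e+2D]$, with profile $S$.

We need two more functions.

- The clock $\kappa$ has $\kappa(0)=0$ and $\kappa'(t)=-1+2S((t-t_e)/D)$.
- The outer barrier $\Gamma$ has $\Gamma(0)=0$ and $\Gamma'(s)=S(4s/R_{J+1}-2)$.

The landscape is the $C^2$ function

$$V_z(t,y)=\kappa(t)+\Gamma(\|y\|)+(\text{sum of all walls at time }t).$$

Only the centres of the walls depend on $z$.

**Lemma D.1.** *Let $o,\rho,h$ denote the centre, radius and height of the active wall.*

*(a) $V_z(0)=0$ and $\inf V_z\ge-n_0T$.*

*(b) In a level-$k$ phase, and in the adjacent thirds of its neighbours, $\rho\ge R_k$ and $h\le n_{k+1}$. A wall frozen by a level-$k$ call has height at most $n_{k+1}$. Consecutive phases differ in level by at most one.*

*(c) In a level-$k$ phase, $\|o'\|+|\rho'|\le1$ and $\|o''\|+|\rho''|\le1/D_k$.*

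*(d) Always $h\ge\rho$. During Thaw, the transfer rate is at most $h/\rho$.*

*(e) The active ball lies in the floor of every frozen wall and in $\{\Gamma=0\}$, with the following exceptions. During Freeze and Shrink it is concentric with the wall frozen by that call. Until the end of the first phase it is concentric with the barrier.*

*Proof.* Let $d_k$ be the duration of a full level-$k$ call. Then $d_0=D_0$ and

$$d_k=M_kd_{k-1}+(2M_k+1)D_{k-1}+2D_k .$$

Hence $d_k/n_k\le5\sum_jD_j/n_j\le1/20$. Likewise $t_e+3D\le Mn_{J-1}/10=n_0T/10$. Walls and barrier are nonnegative and $\kappa\ge-t_e-D$, which gives (a).

Between the two height transfers of a level-$(k+1)$ call, the active wall and the walls frozen by subcalls have total height at most $R_{k+2}+2d_{k+1}\le n_{k+1}$. For the top call, the total height is at most $n_J$ at all times. Every level-$k$ phase, with its adjacent thirds, lies in such a period. The rest of (b) can be read from the schedule.

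In a level-$k$ phase, the centre and radius change by $O(R_{k+2})\ll D_k$. This gives (c).

Freeze leaves active height at least $R_{k+1}$, and every subcall returns the height that it freezes. So $h\ge\rho$. When the transfer in a level-$k$ Thaw begins, $h\ge2D_k/3$ and $\rho=R_k$. The transfer rate is at most $Cn_{k+1}/D_k$, so (5) gives (d).

After Shrink in a level-$k$ call, both components of the active centre stay within $R_{k+1}/100$ of $p$, and $\rho\le R_k$. This gives (e). ∎

**Lemma D.2.** *If $\|\nabla V_z(t,y)\|\le1/10$, then $\|v-p(z)\|\le R_J$.*

*Proof.* Write $\varphi,\varphi'$ for the profile of the active wall and its derivative at $y$. The $y$-gradient of that wall has norm $\zeta=h\varphi'/\rho$. If $\zeta>0$, then by (e) every other nonzero $y$-gradient points in the same direction. Hence $\zeta\le1/10$. By (c), the motion of the active wall contributes at most $\zeta$ to $|\partial_tV_z|$.

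Suppose $0\le t\le t_e$. The transfer in Freeze has no effect on $V_z$, since the two walls coincide. Thus

$$\big|\partial_tV_z-\big(-1+2\varphi+b(\varphi-\bar\varphi)\big)\big|\le1/10 .$$

Here $b=0$ outside Thaw. In Thaw, $b\in[0,h/\rho]$ is the transfer rate and $\bar\varphi$ is the profile of the frozen wall. By (e), $0\le\bar\varphi\le\varphi$.- If $\varphi\le\frac12$, then (6) and $h\ge\rho$ give $(2+b)\varphi\le3\zeta/4$. So $\partial_tV_z<-0.8$.
- If $\varphi>\frac12$, then $1-\varphi\le\zeta/4$. So $\partial_tV_z>0.8$.

Both cases contradict the hypothesis.

Suppose $t<0$. The first case is unchanged, since the growth rate lies in $[0,2]$. In the second case $\|y\|>3R_{J+1}/4$, so $\Gamma'=1$ and $\|\nabla_yV_z\|\ge1$.

Therefore $t>t_e$. Outside the final ball, $\partial_tV_z=\kappa'+h'\ge1$. So $y$ lies in that ball, which has centre $(p(z),p(z))$ and radius $R_J$. ∎

### D.3 The Cells

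A *record* is either a phase other than the first, or a frozen wall. A frozen wall has the level of the call that creates it. Each record has an *anchor*, given below in the notation of a level-$k$ call.

| Record | Anchor | Level of anchor | Coordinate |
|---|---|---|---|
| Read, Freeze, Shrink, frozen wall | $p$ | $k+1$ | $v$ |
| Slide-$v$ | $\tilde p$ | $k-1$ | $u$ |
| Slide-$u$ | $p_i$ | $k$ | $v$ |
| Thaw | $p_{M_k}$ | $k$ | $v$ |

If the anchor has level $j$, the ball of the relevant wall stays in the slab where the listed coordinate is within $2R_j$ of the anchor. The level $j$ is at least the level of the record.

Create one cell for each record and each address at the level of its anchor. For Read, create two such cells, one for each value of the bit. A cell has the level $k$ of its record and modulus $q_k$.

The cell determines the trajectory of the wall in its record, except in the slides. For a level-$k$ slide, the other endpoint has at most $n_{k+1}n_k\le q_k^{60}$ possibilities, which we encode as labels. All other records use the single label $\mathbf 0$.

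In $Z(z)$, the true cell of each record receives the true label. Every other cell receives $\varnothing$.

**Lemma D.3.** *Properties (ii) and (iii) hold.*

*Proof.* Fix a record. Its true cell and label depend only on the bits read by the end of the phase or, for a frozen wall, before its creation. Each such bit enters exactly one digit of the anchor, through a syndrome. The sole exception is the current bit of Read, which is itself part of the cell's name.

Flipping one of these bits therefore changes the true cell, and different flips give different cells. Flipping a later bit changes neither the cell nor its label. This proves (iii).

The address $p(z)$ is $10R_J$ times the syndrome of all $T$ bits, which proves (ii). ∎

Write $w=(t,y)$.

**Lemma D.4.** *The cells can be divided into four banks, and there are $C^2$ functions $V_\circ$, $U_{c,\ell}$ and $\psi_c\in[0,1]$, independent of $z$, with the following properties.*

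*(P1) $V_z=V_\circ+\sum_cU_{c,Z(z)_c}$, where $U_{c,\varnothing}=0$ and $\|\nabla^2V_\circ\|\le C$. Every $\psi_c$ vanishes at $w=0$.*

*(P2) If $c$ has level $k$, then $\psi_c=1$ on the support of every $U_{c,\ell}$. For $i=0,1,2$,*
$$\|\nabla^iU_{c,\ell}\|\le H_k/a_k^i,\qquad\|\nabla^i\psi_c\|\le C/R_k^i .$$

*(P3) Suppose distinct cells $c,c'$ of one bank have cutoffs with intersecting supports. Then their levels differ; say $c'$ has the higher level. We have $\psi_{c'}=1$ on the support of $\psi_c$. Moreover $Z(z)_{c'}\in\{\mathbf 0,\varnothing\}$, and $Z(z)_{c'}=\varnothing$ implies $Z(z)_c=\varnothing$.*

*Proof.* *The terms.* Choose a smooth partition of unity in time, with one weight $\omega$ per phase. At a boundary between phases whose larger level is $k$, the weights cross over on the interval of radius $R_k$ around that boundary. The first and last weights extend to $-\infty$ and $+\infty$. By (5) and Lemma D.1(b), even the interval of radius $2R_k$ lies within the motionless thirds of both phases.

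For a phase cell, define

$$U_{c,\ell}(t,y)=-\omega(t)h(t)\big(1-\varphi(\|y-o(t)\|/\rho(t))\big),$$

using the trajectory encoded by $(c,\ell)$. For a frozen-wall cell, use that wall's parameters and omit $\omega$. Unused labels give the zero function.

Let $V_\circ$ be the sum of $\kappa$, $\Gamma$, the total height of all walls, and the corresponding term for the first phase, which does not depend on $z$. This gives the identity in (P1).

By Lemma D.1, a level-$k$ term has amplitude at most $n_{k+1}$ and varies on scales at least $R_k$ in time and space. Its $i$-th derivative is therefore at most $Cn_{k+1}/R_k^i\le H_k/a_k^i$. The same estimate bounds the first-phase term in $V_\circ$.

*The cutoffs.* Let $\psi_c$ be the product of a slab cutoff and a time cutoff. For an anchor of level $j$, the slab cutoff is 1 within distance $2R_j$ of the anchor and 0 beyond $3R_j$.

For a phase, the time cutoff is 1 on the support of $\omega$ and falls to 0 within the intervals of radius $2R_k$ above. For a frozen wall, it rises in the first third of Freeze and falls in the last third of Thaw. This gives (P2) and $\psi_c(0)=0$.

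*The banks.* Assign successive phases alternately to banks 1 and 2, except that Read cells for bit value 1 go to bank 3. Anchors of one record are at least $9R_j$ apart, and nonadjacent phases have disjoint time cutoffs. So within each of these three banks the supports are disjoint.

Assign the frozen-wall cells to bank 4. Two of them can overlap only if one call is nested in the other and the outer anchor is obtained from the inner one by deleting low digits. In that case the inner support lies where the outer cutoff equals 1. If the inner anchor is the true one, so is the outer anchor. This proves (P3). ∎

### D.4 Splitting the Landscape Between the Workers

For each bank, add two *registers* $s,s'\in\mathbb R^{61}$. The total dimension is $41+4\cdot2\cdot61=529$. We suppress the bank index.

View symbols as integer vectors, with the colour first. A level-$k$ symbol has norm at most $8q_k$. With sums over the cells of the bank, define

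$$E(w)=\sum_c\psi_c(w)\,a_{k(c)}\,\alpha_c,\qquad E'(w)=\sum_c\psi_c(w)\,a_{k(c)}\,\beta_c ,$$

where $k(c)\in\{0,\dots,J-1\}$ is the level of $c$. Subscripts $<k$ and $\ge k$ restrict the levels in these sums. At each $w$, at most one cell per level contributes. By (5) and (P2),

$$\|E_{<k}\|\le a_k/100,\qquad\|\nabla E_{\ge k}\|\le1,\qquad\|\nabla^2E_{\ge k}\|\le1/a_k,\tag{7}$$

and the same holds for $E'$.

**The public decoder.** Let $\chi$ be a smooth bump on $\mathbb R^{61}$, equal to 1 within radius $1/4$ and to 0 beyond radius $1/3$. For a nonempty label $\ell$, put

$$\chi_{k,\ell}(x)=\sum_{g\in\mathbb Z^{60},\ g\equiv\ell\ (\mathrm{mod}\ q_k)}\chi\big(x/a_k-(0,g)\big).$$

Define

$$\Phi=V_\circ(w)+\sum_c\sum_{\ell\ne\varnothing}U_{c,\ell}(w)\,\chi_{k(c),\ell}(s-s'),$$

where each cell uses the registers of its bank. This function is independent of the workers' inputs.

At each point, at most one term per bank and level is active. Hence $\|\nabla^2\Phi\|\le C+C\sum_kH_k/a_k^2\le C$. Also, for an absolute constant $C_1$, the level-$k$ part of $\Phi$ has gradient at most $C_1H_k/a_k$ in each register.

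**The private penalties.** Fix a smooth convex radial function $\pi\ge0$ on $\mathbb R^{61}$. It vanishes within radius $1/50$ and has radial derivative 1 beyond radius $1/20$. Define

$$P^\alpha=(4C_1+2)\sum_{\text{banks}}\sum_{k=0}^{J-1}H_k\,\pi\Big(\frac{s-E_{\ge k}(w)}{a_k}\Big),$$

and define $P^\beta$ in the same way from $s'$ and $E'$. By (7), their Hessians have norm at most $C\sum_kH_k/a_k^2\le C$. Set

$$F_1^\alpha=\Phi+2P^\alpha,\qquad F_2^\beta=\Phi+2P^\beta,\qquad F=\Phi+P^\alpha+P^\beta .$$

Both local functions have Hessian norm at most an absolute constant $L_0$.

**Lemma D.5.** *Suppose $(\alpha,\beta)$ has labelling $Z(z)$. At any point where the gradient of $F$ in each register has norm less than 1,*

$$F\ge V_z(w)\qquad\text{and}\qquad\|\nabla V_z(w)\|\le6\|\nabla F\| .$$

*Proof.* Fix a bank, and put $e=s-E(w)$ and $e'=s'-E'(w)$.

*Step 1: small errors decode exactly.* Let $c$ have level $k$ and $\psi_c(w)=1$. Suppose $\|e\|,\|e'\|<a_k/10$. We claim that

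$$\chi_{k,\ell}(s-s')=\mathbf 1\{Z(z)_c=\ell\}.\tag{8}$$

First suppose that every higher-level cell contributing at $w$ has label $\mathbf 0$. The two symbols of each such cell are equal, so they cancel in $E-E'$. By (7), $(s-s')/a_k$ is within $1/5+1/50<1/4$ of $\alpha_c-\beta_c$. This gives (8).

Otherwise, let $j>k$ be the highest contributing level with label $\varnothing$. By (P3), its cutoff equals 1 at $w$. The colour coordinate of $s-s'$ then has absolute value at least

$$a_j-a_j/50-a_k/5>a_k .$$

So the left side of (8) vanishes. The right side vanishes by (P3).

*Step 2: the penalty gradients do not cancel.* The $s$-gradient of the level-$k$ penalty is a nonnegative multiple of $\delta_k=e+E_{<k}$. It is nonzero only if $\|\delta_k\|\ge a_k/50$. In that case (7) gives $\|\delta_k-e\|\le\|\delta_k\|/2$. Hence every nonzero penalty gradient makes an angle of at most $30^\circ$ with $e$.

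*Step 3: the errors are small.* By symmetry, assume $\|e\|\ge\|e'\|$. Suppose $\|e\|\ge a_0/10$, and let $k\le J-1$ be the largest level with $\|e\|\ge a_k/10$.

By Step 1, the terms of $\Phi$ above level $k$ are locally constant in $s$. Therefore

$$\|\nabla_s\Phi\|\le C_1\sum_{j\le k}H_j/a_j\le2C_1H_k/a_k .$$

Also $\|\delta_k\|\ge a_k/20$, so the level-$k$ penalty has gradient norm $(4C_1+2)H_k/a_k$. By Step 2,

$$\langle\nabla_sF,e/\|e\|\rangle\ge(2C_1+1)H_k/a_k-2C_1H_k/a_k\ge1 .$$

This contradicts the hypothesis. So $\|e\|,\|e'\|<a_0/10$ in every bank.

*Step 4: comparison with $V_z$.* The last condition is open. By (8) and (P1), $\Phi=V_z(w)$ in a neighbourhood of the point. Thus $F\ge V_z(w)$, and the register gradients of $F$ come only from the penalties.

By (7), the $w$-gradient of each penalty term is no larger than its register gradient. By Step 2, the norms of the terms belonging to a register $s$ sum to at most $2\|\nabla_sF\|$. There are eight registers, so

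$$\|\nabla V_z(w)\|\le\|\nabla_wF\|+2\sum_{\text{registers }s}\|\nabla_sF\|\le\sqrt{33}\,\|\nabla F\| .$$

∎

### D.5 Proof of Proposition 6.1

Let $\mathcal P$ be the set of level-$J$ addresses. Then $|\mathcal P|=n_J\le n_{J-1}^2\le(n_0T)^2$. Let $\mathrm{dec}$ return an element of $\mathcal P$ nearest to the $v$-component of its argument. Properties (ii) and (iii) are Lemma D.3, and the Hessian bound was proved in D.4. It remains to prove (i).

At the origin all cutoffs and penalties vanish, so $F(\mathbf 0)=0$. For fixed $w$, the decoder is bounded and the penalties are coercive in the registers. So $F$ attains a minimum over the registers, where its register gradients vanish. Lemmas D.5 and D.1(a) give

$$\inf F\ge\inf V_z\ge-n_0T .$$

Finally, suppose $\|\nabla F\|\le1/100$ at some point. Lemma D.5 gives $\|\nabla V_z(w)\|\le1/10$, and Lemma D.2 gives $\|v-p(z)\|\le R_J$. Distinct elements of $\mathcal P$ are at least $9R_J$ apart, so $\mathrm{dec}$ returns $p(z)$. ∎
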